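# The Price of Non-Propagating Confidence in Learning to Defer: Calibration, Dual Entropy, and Exact Rates for One-vs-All

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a system that *learns to defer* (L2D) to multiple experts can report, for each expert, a confidence that is unaffected by the other experts. This property is a principal argument for one-vs-all (OvA) training (Verma, Barrejón and Nalisnick, 2023), and we determine its statistical price. Firstly, we consider all learners, including jointly trained ones, whose regret, calibration error and propagation between experts are at most $\varepsilon$. For every class of routers among the experts that contains the constant ones, the exponent of the sample complexity is exactly $d^*+2$, where $d^*$ is the entropy exponent of the *dual* class. Linear routers on $\mathbb R^d$ need $\Theta(\varepsilon^{-(d+2)})$ samples, although any two of the three requirements can be met with $O(\varepsilon^{-2})$. Secondly, we drop calibration and ask only that the heads be trained separately. For linear routers with $d\ge2$, the minimax regret is then $\Theta(n^{-1/(d+1)})$. The same rate governs OvA for ordinary three-class classification. The lower bounds hold for every loss, architecture and optimizer, and the upper bounds assume no smoothness.

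## 1 INTRODUCTION

A system that defers to several experts has two jobs. It must send each case to a good decision maker, and it must say how likely that decision maker is to be right. One would also like its assessment of one doctor to stay the same when a different doctor is replaced. Otherwise the assessment cannot be read as a statement about that doctor, and every change of staff calls for a new audit of everyone.

Verma et al. (2023) drew attention to this third property. They observed that under a softmax parameterization, mis-calibration in one expert's estimate *propagates* to the others, whereas an OvA parameterization keeps the estimates apart. They also reported trade-offs in practice. Later work has found other harmful couplings (Liu et al., 2026) and has designed surrogates that remove them (Montreuil et al., 2026). These analyses concern particular losses. They leave open whether any method can have all three properties at a reasonable sample size.

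In this paper, we show that the three properties together incur the curse of dimensionality, and we find the exact rates. For linear routers on $\mathbb R^d$, with $d\ge 2$ and the numbers of classes and experts fixed, the results are as follows.

| Required in addition to regret $\le\varepsilon$ | Samples |
|---|---|
| Calibration | $O(\varepsilon^{-2})$ (standard) |
| Separately trained heads, calibrated or not | $\Theta(\varepsilon^{-(d+1)})$ (Theorem 4.1) |
| Calibration and non-propagation, any training | $\Theta(\varepsilon^{-(d+2)})$ (Corollary 3.3) |

Both lower bounds already hold for routers that threshold a single coordinate, which joint training learns from $O(\varepsilon^{-2}\log d)$ samples. The last row is an instance of a general characterization (Theorem 3.1): no learner with the three properties has a better exponent than a histogram on a partition shared by all experts.

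## 2 LEARNING TO DEFER TO MULTIPLE EXPERTS

**Data.** An example consists of features $x\in\mathcal X$, a label $y\in[K]$, and expert predictions $m_1,\dots,m_J\in[K]$, where $K,J\ge2$. The system has $A=K+J$ actions. Action $j\le J$ defers to expert $j$, and each remaining action predicts a class. Let $z_a\in\{0,1\}$ indicate that action $a$ is correct, and let $p_a(x)=\mathbb P(z_a=1\mid x)$.

**Models.** A *learner* maps $n$ i.i.d. examples and a random seed to confidences $t_a:\mathcal X\to[0,1]$. The system takes the action $r(x)=\arg\max_a t_a(x)$, with ties going to the smaller index. We abbreviate $t_{r(x)}(x)$ to $t_r$. Expectations are over the training sample, the seed and a fresh test example. We assume measurability throughout. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Regret.** A *router* is a map from $\mathcal X$ to actions. The regret against a class $\mathcal H$ of routers is
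$$\sup_{h\in\mathcal H}\ \mathbb E\big[p_{h(x)}(x)-p_{r(x)}(x)\big].$$
A *linear router* on $\mathbb R^d$ has the form $\arg\max_a(w_a\cdot x+b_a)$. Among these are the *threshold routers*, by which we mean the constant choices of an expert and the rules "expert 1 if $x_i\le\theta$, otherwise expert 2."

**Calibration.** The confidence attached to the chosen action should be the probability that this action is correct. We use the top-label expected calibration error (Gupta and Ramdas, 2022),
$$\mathrm{ECE}=\mathbb E\,\big|\,\mathbb P(z_r=1\mid r,t_r)-t_r\,\big|,$$
where the inner probability is computed for the trained model. Section 3.2 treats the per-expert variant.

**Propagation.** Let $W_1$ be the Wasserstein distance on $[0,1]$. The *propagation* of a learner is
$$\sup_{j,P,P'}\ \mathbb E_x\,W_1\big(\text{law of }t_j(x)\text{ when trained on }P,\ \text{law of }t_j(x)\text{ when trained on }P'\big),$$
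where $j$ is an expert and the distributions $P,P'$ give the same law to $(x,y,m_j)$. Small propagation is a weak requirement. It permits joint training and shared representations, as long as replacing the other experts has little effect on the distribution of $t_j(x)$.

## 3 CONFIDENCE CALIBRATION WITHOUT PROPAGATION

Let $n_{\mathcal H}(\varepsilon)$ be the least sample size at which some learner has propagation at most $\varepsilon$ and, on every distribution, regret and ECE at most $\varepsilon$.

Any two of these requirements can be met at the usual parametric rate.

- *Calibration and no propagation:* report each action's overall empirical accuracy.
- *Low regret and negligible propagation:* compute an empirical risk minimizer $\hat h\in\mathcal H$ and report $t_a=\frac12+\frac1{2n}\mathbb I[\hat h=a]$.
- *Low regret and calibration:* use held-out data to report each action's empirical accuracy on each region of $\hat h$.

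### 3.1 A Characterization by the Dual Class

The cost of all three depends on how finely $\mathcal H$ can tell inputs apart. For a distribution $\nu$ on $\mathcal H$, define
$$d_\nu(x,x')=\nu\{h:h(x)\neq h(x')\}.$$
The *dual packing number* $\mathcal N(\delta)$ is the supremum, over finitely supported $\nu$, of the number of inputs at pairwise $d_\nu$-distance greater than $\delta$.

**Theorem 3.1.** *Let $\mathcal H$ be a class of routers among the $J$ experts that contains the $J$ constant routers. For all $\varepsilon\le10^{-5}$ and $\delta\in(0,1)$,*
$$\frac{c}{\varepsilon^2}\,\min\Big\{\mathcal N(\delta),\ e^{c\delta/(J\varepsilon)}\Big\}\ \le\ n_{\mathcal H}(\varepsilon)\ \le\ \frac{CA}{\varepsilon^2}\,\mathcal N(\varepsilon/8).$$
*The upper bound holds for every class of routers and is attained with zero propagation.*

The proof is in Appendices A.1 and A.2. The intuition for the lower bound is as follows. Without propagation, an expert's mean confidence is determined by that expert's accuracy function. Calibration and low regret force this map to preserve order and to preserve the average over each region of each router. Such a map is *local*: its output on a region depends only on its input there. Locality can then be iterated down a decision tree of depth about $1/\varepsilon$. The learner must therefore resolve the leaves of a deep tree, although it was only asked to compete with trees of depth one.

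The two bounds agree in their exponent. Define $d^*=\limsup_{\delta\to0}\log\mathcal N(\delta)/\log(1/\delta)$.

**Corollary 3.2.** *For every class as in Theorem 3.1,*
$$\limsup_{\varepsilon\to0}\frac{\log n_{\mathcal H}(\varepsilon)}{\log(1/\varepsilon)}=d^*+2 .$$

For linear routers, they agree up to constants.

**Corollary 3.3.** *For linear routers on $\mathbb R^d$, and also for threshold routers, $n_{\mathcal H}(\varepsilon)=\Theta(\varepsilon^{-(d+2)})$ as $\varepsilon\to0$, with constants depending only on $d$ and $A$.*

Both corollaries are proved in Appendix A.3. Thresholds on $\mathbb R^d$ have VC dimension $O(\log d)$, so the exponent of $1/\varepsilon$ can itself be exponential in the VC dimension.

### 3.2 Per-Expert Calibration

Verma et al. (2023) measure each expert's calibration over all inputs, whether or not that expert is chosen:
$$\mathrm{ECE}_j=\mathbb E\,|\mathbb P(z_j=1\mid t_j)-t_j|.$$
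The curse of dimensionality persists under this definition.

**Theorem 3.4.** *Suppose that a learner has propagation at most $\varepsilon$ and that, on every distribution, its $\mathrm{ECE}_1$ and its regret against threshold routers on $\mathbb R^d$ are at most $\varepsilon$. Then $\varepsilon\ge c\,d^{-2}n^{-1/d}$.*

The proof is in Appendix A.5. The histogram behind Theorem 3.1 also controls every $\mathrm{ECE}_j$, so the optimal exponent for this variant lies between $d$ and $d+2$.

## 4 ONE-VS-ALL WITHOUT CALIBRATION

We next ask what separate training costs when the scores need not be probabilities at all. Call a learner *one-vs-all* if each $t_j$ is computed without the predictions of experts other than $j$, and the class scores are computed without any expert's predictions. All heads may share the training inputs, the labels and the seed.

This definition covers the OvA surrogate of Verma et al. (2023) and the decoupled surrogate of Montreuil et al. (2026) when their heads use disjoint networks. It also covers heads on a frozen representation, followed by any per-head recalibration. A representation trained on all experts' predictions falls under Section 3 instead.

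**Theorem 4.1.** *Let $d\ge2$, and let $R_n$ be the minimax regret of OvA learners against linear routers on $\mathbb R^d$. Then*
$$c\,d^{-2}\,n^{-1/(d+1)}\ \le\ R_n\ \le\ C_{d,A}\,n^{-1/(d+1)}.$$
*The lower bound holds even if the law of $x$ is known and the Bayes optimal rule is a threshold router.*

The proof is in Appendices A.6 and A.7. The optimal heads do not report estimates of $p_a(x)$. Each head averages its outcomes over a sequence of nested cells around $x$ and rounds the averages, using offsets shared by all heads. Small cells are rounded coarsely and large cells finely. Scores are compared lexicographically, starting from the smallest cell. Large differences in accuracy are thus settled locally, and small ones are settled with more data. By Corollary 3.3, no calibrated OvA learner matches this rate.

The result also applies without experts. In multiclass OvA, the score for class $k$ is learned from the pairs $(x,\mathbb I[y=k])$ and a shared seed.

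**Corollary 4.2.** *For three classes and $d\geq2$, the minimax excess error of multiclass OvA over linear classifiers on $\mathbb R^d$ is $\Theta_d(n^{-1/(d+1)})$. The lower bound holds even if the Bayes classifier thresholds one coordinate.*

## 5 RELATED WORK

**Learning to Defer.** Following Madras et al. (2018), the theory of L2D has centered on surrogate losses. Verma and Nalisnick (2022) introduced the OvA surrogate for its calibration, and Verma et al. (2023) extended it to multiple experts. Cao et al. (2023) repaired the softmax estimator. Mozannar et al. (2023) showed that consistent surrogates can fail to find a good linear system, and Mao et al. (2025) gave joint surrogates with guarantees relative to a hypothesis class. Montreuil et al. (2026) bound the deferral risk by the excess risk of a decoupled surrogate. Our lower bounds do not depend on the loss, so no new surrogate can avoid them.

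**Separately Trained Scores.** The closest earlier result is due to Long, Servedio and Simon (2007), who build on Goldberg (2001). They construct a problem that is learnable discriminatively but not by comparing models fitted to each class separately. Our heads have more information, since they share all inputs. They can always learn linear routers, and we determine at what rate. Rifkin and Klautau (2004) make the empirical case for multiclass OvA. Daniely et al. (2012) analyze OvA over a fixed binary class, whereas our heads are unrestricted.

**Calibration and Proof Techniques.** Preserving averages over a family of regions is the multiaccuracy condition of Hébert-Johnson et al. (2018). Dwork and Tankala (2025) study predictors that pass tests more complex than themselves, a difficulty related to ours. Our locality argument adapts the observation of Crandall and Tartar (1980) that maps preserving order and integrals are nonexpansive in $L^1$. Our partitions use the reweighting method of Chazelle and Welzl (1989) and the cuttings of Chazelle (1993). Rounding with shared offsets is a standard device in replicable learning (Impagliazzo et al., 2022).

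## 6 CONCLUSIONS

We have shown that propagation between experts is more than an artifact of the softmax. Any calibrated system that routes at the parametric rate against a class with $d^*>0$ must let one expert's data influence another's confidence by more than its own error. Ruling this out raises the sample exponent from $2$ to $d^*+2$. For linear routers and separate heads, giving up calibration recovers exactly one power of $1/\varepsilon$.

These are worst-case results, and the hard accuracy functions are rough. We also make no claim that the optimal learners are computationally efficient. For future work, it would be useful to find the rates under smoothness assumptions and to settle the exponent for per-expert calibration.

## A Proofs and Derivations

All lower bounds use distributions of the following form. The label $y$ is uniform and independent of $x$, so each class action has accuracy at most $1/2$. Given $(x,y)$, the experts act independently. Expert $j$ answers $y$ with probability $p_j(x)$ and $y+1 \bmod K$ otherwise. Once the law of $x$ is fixed, the law of $(x,y,m_j)$ depends only on $p_j$. An expert whose accuracy we do not specify has $p_j\equiv1/2$.

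### A.1 Proof of Theorem 3.1: Lower Bound

**Proposition A.1.** *Let $\mathcal H$ and $\varepsilon$ be as in Theorem 3.1. Fix any law for $x$ and any distribution $\nu$ on $\mathcal H$. Put $L=\lfloor 1/(40000J\varepsilon)\rfloor$ and $\pi=\mathbb E(1-d_\nu(x,x'))^L$, where $x'$ is an independent copy of $x$. Then*
$$n_{\mathcal H}(\varepsilon)\ge\frac1{(4000\,\varepsilon)^2\,\pi}.$$

This implies the lower bound of the theorem. If $x$ is uniform on $N$ points at pairwise distance greater than $\delta$, then $\pi\le1/N+e^{-\delta L}$.

**Proof.** Take a learner with $n$ samples whose regret, ECE and propagation are at most $\varepsilon$. For every function $\phi$ with values in $[-1,1]$, the bound on ECE gives
$$\big|\mathbb E[(t_r-p_r(x))\,\phi(r,t_r)]\big|\le\varepsilon. \tag{1}$$

Let $f,g$ denote functions from $\mathcal X$ to $[0.6,0.9]$, and let $\|\cdot\|$ be the $L^1$ norm in $x$. Write $P_j(f)$ for the distribution with $p_j=f$ and all other experts at $1/2$. Under $P_j(f)$ the constant router $j$ is optimal by a margin of $0.1$, so
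$$\mathbb P(r\ne j)\le10\varepsilon. \tag{2}$$
Let $\mu_jf(x)$ be the mean of $t_j(x)$ when the learner is trained on $P_j(f)$. Under any of our distributions with $p_j=f$, the mean of $t_j$ is within $\varepsilon$ of $\mu_jf$ in $L^1$, by the bound on propagation.

*Step 1: averages are preserved.* Fix $h\in\mathcal H$ and $j$. Let $p_j=f$, and give each other expert $a$ accuracy $1$ on $\{h=a\}$ and $1/2$ elsewhere. Then $h$ is optimal everywhere by a margin of $0.1$, so $\mathbb P(r\ne h)\le10\varepsilon$. Apply (1) with $\phi=\mathbb I[r=j]$, replace $r$ by $h$, and use the bound on propagation. This gives
$$\big|\mathbb E[(\mu_jf-f)\,\mathbb I[h=j]]\big|\le12\varepsilon. \tag{3}$$

*Step 2: order is preserved.* Let $f\ge g$ and $j\ne j'$, and take $p_j=f$ and $p_{j'}=g$. By (1), $\mathbb Et_r\le\mathbb Ef+\varepsilon$. By (3) for the constant router $j$ and the bound on propagation, $\mathbb Et_j\ge\mathbb Ef-13\varepsilon$. Since $t_r$ is the largest score,
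$$\mathbb E(t_{j'}-t_j)_+\le\mathbb E(t_r-t_j)\le14\varepsilon.$$
Jensen's inequality and the bound on propagation now give $\|(\mu_{j'}g-\mu_jf)_+\|\le16\varepsilon$. Taking $g=f$ in both directions gives $\|\mu_jf-\mu_{j'}f\|\le32\varepsilon$.

Write $\mu=\mu_1$. Comparing both $\mu g$ and $\mu f$ with $\mu_2 g$, and using (3), we obtain
$$\|(\mu g-\mu f)_+\|\le32\varepsilon\ \text{ if } g\le f,\qquad \big|\mathbb E[(\mu f-f)\mathbb I_R]\big|\le44\varepsilon \tag{4}$$
for every region $R=\{h=j\}$ with $h\in\mathcal H$.

*Step 3: locality.* Suppose that $f=g$ on such a region $R$, and let $u=\min(f,g)$. By (4) and the identity $|b|=b+2(-b)_+$,
$$\|(\mu f-\mu u)\mathbb I_R\|\le\mathbb E[(\mu f-\mu u)\mathbb I_R]+2\|(\mu u-\mu f)_+\|\le88\varepsilon+64\varepsilon.$$
The same holds with $g$ in place of $f$. Hence
$$\|(\mu f-\mu g)\mathbb I_R\|\le304\varepsilon. \tag{5}$$

*Step 4: random trees.* Let $s_0$ be a constant function equal to a fair random sign. To form $s_l$, draw $h\sim\nu$ and independent copies $s^{(1)},\dots,s^{(J)}$ of $s_{l-1}$, and set $s_l(x)=s^{(h(x))}(x)$. Thus $s_l$ is a random decision tree of depth $l$ with independent signs on its leaves.

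Put $G_l=0.75+0.15s_l$, define $G^{(j)}$ from $s^{(j)}$ in the same way, and let $e_l=\mathbb E\|\mu G_l-G_l\|$. The function $G_0$ is constant, so (1) with $\phi=\mathrm{sign}(t_r-G_0)\mathbb I[r=1]$ and (2) give $e_0\le11\varepsilon$. For $l\ge1$, we have $G_l=G^{(j)}$ on $\{h=j\}$, so (5) gives
$$e_l\le304J\varepsilon+\sum_j\mathbb E\big[|\mu G^{(j)}-G^{(j)}|(x)\,\mathbb I[h(x)=j]\big]=304J\varepsilon+e_{l-1}.$$
The equality holds because each $G^{(j)}$ is a copy of $G_{l-1}$ independent of $(h,x)$. Therefore $e_L\le0.008$.

From now on $s=s_L$, and expectations also average over $s$. Two independent inputs reach the same leaf with probability $\pi$.

*Step 5: a faint copy of the tree is invisible.* Let $\sigma=100\varepsilon$ and $f=0.75+\sigma s$. Suppose for contradiction that $n\pi\le(4000\varepsilon)^{-2}$, that is, $4\sigma\sqrt{n\pi}\le0.1$.

Train on $P_2(f)$. Condition on $x$, on the tree, and on the signs of all leaves except the leaf of $x$, and let $q$ be the probability of that leaf. The two values of $s(x)$ give training samples at KL divergence at most $nq(2\sigma)^2/0.18$. By Pinsker's inequality, their total variation distance is at most $4\sigma\sqrt{nq}$.

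Take $\phi=\mathrm{sign}(t_r-0.75)\mathbb I[r=2]$. Since $\mathbb Eq=\pi$, we get $\mathbb E[s(x)\phi]\le4\sigma\sqrt{n\pi}\le0.1$. Then (1) and (2) give
$$\mathbb E|t_2-0.75|\le\varepsilon+\sigma\,\mathbb E[s(x)\phi]+10\varepsilon\le21\varepsilon.$$

*Step 6: routing exposes the faint copy.* Now train with $p_1=G_L$ and $p_2=f$. The function $|\cdot-0.75|$ is 1-Lipschitz, so the bound on propagation gives $\mathbb E|t_2-0.75|\le22\varepsilon$. Hence
$$\mathbb Et_r\ge\mathbb E[t_1\mathbb I[s=1]]+\mathbb E[t_2\mathbb I[s=-1]]\ge(0.45-e_L-\varepsilon)+(0.375-22\varepsilon).$$
By (1), the accuracy of the system is at least $0.815$.

The Bayes rule $r^*$ chooses expert 1 where $s=1$ and expert 2 where $s=-1$. Its accuracy is at most $0.825$, and its margin is at least $0.1$. So $\mathbb P(r\ne r^*)\le0.1$, and therefore $\mathbb E[-s(x)\mathbb I[r=2]]\ge0.4$. It follows that
$$\mathbb E[(t_2-f)\mathbb I[r=2]]\ge0.4\sigma-22\varepsilon=18\varepsilon,$$
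which contradicts (1). ∎

### A.2 Proof of Theorem 3.1: Upper Bound

Let $\delta=\varepsilon/8$ and $N=\mathcal N(\delta)$, which we may assume is finite. Split the sample into three parts of size $m=\lceil CAN/\varepsilon^2\rceil$. Fix a comparator $h\in\mathcal H$.

*A finite subclass.* The Natarajan dimension of $\mathcal H$ is at most $N$. Indeed, under the uniform distribution on the $2^D$ routers that shatter $D$ points, those points are at pairwise distance at least $1/2$. By Haussler and Long (1995), $\mathcal H$ therefore has at most $\Pi=(2emA^2/N)^N$ restrictions to any $2m$ points.

Let $\mathcal H'$ contain one router for each restriction to the inputs of the first part, and let $h'\in\mathcal H'$ agree with $h$ there. The double sampling bound of Blumer et al. (1989) states that, with probability at least $1-2\Pi2^{-um/2}$, every router agreeing with $h$ on these inputs differs from it on a set of measure at most $u$. Integrating over $u$ gives $\mathbb P(h(x)\ne h'(x))=O(\log\Pi/m)$.

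*A shared partition.* Give each router in $\mathcal H'$ weight one, and process the inputs $X_1,\dots,X_m$ of the second part in turn. In round $i$, let $\nu_i$ be the normalized weights. Choose a maximal set of *centers* at pairwise $d_{\nu_i}$-distance greater than $\delta$. There are at most $N$ centers, and every input $x$ is within $\delta$ of some center $c_i(x)$. Double the weight of each router that takes different values at $X_i$ and $c_i(X_i)$.

The total weight grows by a factor of at most $1+\delta$ per round, so $h'$ is doubled at most $\log_2\Pi+2\delta m$ times. Let $I$ be a uniformly random round. Since $c_i$ is independent of $X_i$,
$$\mathbb P\big(h(x)\ne h'(c_I(x))\big)\le2\delta+O(\log\Pi/m)\le\varepsilon/2$$
when $C$ is large enough. The *cells* are the level sets of $c_I$.

*The confidences.* Let $t_a(x)$ be the average of $z_a$ over the examples of the third part in the cell of $x$, or $1/2$ if there are none. Let $\bar p_a(x)$ be the true mean of $z_a$ on that cell.

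A cell of probability $q$ that contains $M$ examples has mean squared error at most $1/(2M+2)$, and $\mathbb E[1/(M+1)]\le1/(mq)$. Summing over cells and actions gives
$$\xi:=\mathbb E\max_a|t_a-\bar p_a|\le\sqrt{AN/(2m)}\le\varepsilon/4.$$

The action $r$ and all the $t_a$ are constant on cells. By Jensen's inequality, ECE and every $\mathrm{ECE}_j$ are at most $\xi$. The router $h'\circ c_I$ is also constant on cells, so the regret is at most $2\xi+\varepsilon/2\le\varepsilon$. Finally, $t_j$ uses only the inputs, the seed and $z_j$, so the propagation is zero. ∎

### A.3 Proofs of Corollaries 3.2 and 3.3

For Corollary 3.2, the upper bound is immediate. For the lower bound, fix $\eta>0$ and take $\varepsilon=\delta^{1+\eta}$ along a sequence of values of $\delta$ that realizes $d^*$. The exponential term in Theorem 3.1 outgrows every power of $1/\varepsilon$, so the limit superior is at least $2+d^*/(1+\eta)$. Now let $\eta\to0$.

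For the lower bound in Corollary 3.3, let $x$ be uniform on $[0,1]^d$. Let $\nu$ choose a uniform coordinate and a uniform threshold in $[0,1]$. Then $d_\nu(x,x')=\|x-x'\|_1/d$, and
$$\pi\le\mathbb Ee^{-L\|x-x'\|_1/d}\le(2d/L)^d.$$
Proposition A.1 gives the claim for threshold routers, and hence for linear routers.

For the upper bound we use hierarchical cuttings (Chazelle, 1993). For each $d$ there are constants $\rho>1$ and $C_d$ with the following property. Given $M$ hyperplanes in general position in $\mathbb R^d$, there are nested subdivisions of $\mathbb R^d$ into possibly unbounded simplices. For $\rho^k\le M$, the $k$th subdivision has at most $C_d\rho^{kd}$ simplices, and the interior of each meets at most $M\rho^{-k}$ of the hyperplanes.

Say that a halfspace *splits* a set if it contains some but not all of its points. We need the following finite form.

**Lemma A.2.** *Let $Z\subset\mathbb R^d$ be finite, let $\lambda$ be a finitely supported distribution on halfspaces, and let $\ell\geq 0$. There are nested partitions $\mathcal P_0=\{Z\},\mathcal P_1,\dots,\mathcal P_\ell$ of $Z$ such that $|\mathcal P_k|\le C_d\rho^{kd}$ and each cell of $\mathcal P_k$ is split with $\lambda$-probability at most $\rho^{-k}$.*

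**Proof.** Suppose first that $\lambda$ has rational weights. Replace it by a large multiset of halfspaces. Perturb their boundaries so that they are in general position and miss $Z$, without changing the subsets of $Z$ that they define. Take the subdivisions above, and move each point of $Z$ slightly into the interior of a finest simplex without crossing a hyperplane. The induced partitions are as required. General weights follow by taking limits, because $Z$ has finitely many sequences of partitions. ∎

The value of a linear router is determined by membership in at most $A^2$ halfspaces, one for each pair of actions. Let $Z$ be a finite set of points at pairwise $d_\nu$-distance greater than $\delta$. Let $\lambda$ draw $h\sim\nu$ and then one of its halfspaces uniformly. Each pair in $Z$ is split with probability greater than $\delta/A^2$. So the cells of $\mathcal P_k$ are singletons once $\rho^{-k}\le\delta/A^2$, and $\mathcal N(\delta)\le C_d(\rho A^2/\delta)^d$. The upper bound of Theorem 3.1 completes the proof. ∎

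### A.4 A Chain of Threshold Problems

Theorems 3.4 and 4.1 share a construction. Let $x=(x_1,\dots,x_d)$ be uniform on the grid $[L]^d$, where $L$ will be chosen in each proof. A *profile* is a function $f:[L]^d\to[-10,10]$, and it stands for the accuracy $0.8+f/100$. The pair $(f,g)$ gives profiles to experts 1 and 2. It is *admissible* if a threshold router is Bayes optimal for it.

The scores are *misordered* at $x$ if $f(x)>g(x)$ and $t_1(x)<t_2(x)$, or if $f(x)<g(x)$ and $t_1(x)\ge t_2(x)$. In either case the better expert is not chosen. Suppose that the regret is at most $\varepsilon$ on all admissible pairs, and put $\eta=100\varepsilon$. Then for every admissible pair and every $\gamma>0$,
$$\mathbb P\big(|f(x)-g(x)|\ge\gamma\text{ and the scores are misordered at }x\big)\le\eta/\gamma. \tag{6}$$

Let $F$ be a random profile with i.i.d. values in $[-6,6]$, independent of $x$. Freeze its first $i$ coordinates at those of the test point:
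$$F_i(u)=F(x_1,\dots,x_i,u_{i+1},\dots,u_d).$$
Fix a sign $\tau$ and let $\gamma=1/(4d)$. Define $B_i=F_i+2i\tau\gamma$ for $0\le i\le d$, and for $i\geq 1$ define
$$G_i(u)=\begin{cases}-10,&u_i<x_i,\\ B_{i-1}(u)+\tau\gamma,&u_i=x_i,\\ 10,&u_i>x_i.\end{cases}$$

**Lemma A.3.**

1. *$B_0=F$, and $B_d$ is the constant $F(x)+\tau/2$, whose value is independent of $x$.*
2. *On the slab $\{u:u_i=x_i\}$, we have $G_i-B_{i-1}=B_i-G_i=\tau\gamma$. The pairs $(B_{i-1},G_i)$ and $(B_i,G_i)$ are admissible.*
3. *Attach to each possible triple $(B_{i-1},G_i,B_i)$ a nonnegative function on the grid with average at most $b$. Then the function attached to the realized triple, evaluated at $x$, has expectation at most $Lb$.*

**Proof.** Part 1 is immediate. For part 2, note that $F_{i-1}=F_i$ on the slab. In both pairs, expert 1 is better below the slab, expert 2 is better above it, and one of them is better throughout it.

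For part 3, the conditional law of $F_{i-1}$ given $x$ does not depend on $x$, so the two are independent. The triple is determined by $F_{i-1}$ and $x_i$. Writing $e(F_{i-1},x_i;\cdot)$ for the attached function, we have
$$\mathbb E\,e(F_{i-1},x_i;x)\le\sum_{l=1}^L\mathbb E\,e(F_{i-1},l;x)\le Lb.\qquad∎$$

### A.5 Proof of Theorem 3.4

Take $L=\lceil(2n)^{1/d}\rceil$, and let the values of $F$ be uniform on $[-4,4]$. Let $\mu f$ now denote the mean of $t_1$ under the pair $(f,0)$.

Consider $\tau=-1$ and a point of the $i$th slab. Under $(B_i,G_i)$ we have $t_1\le t_2+\mathbb I[\text{misordered}]$. Under $(B_{i-1},G_i)$ we have $t_2\le t_1+\mathbb I[\text{misordered}]$. Take means over training. Apply the bound on propagation twice to $t_1$ and once to $t_2$, and apply (6) twice. This shows that $(\mu B_i-\mu B_{i-1})_+$, multiplied by the indicator of the slab, has grid average at most $3\varepsilon+8d\eta$. The case $\tau=1$ is symmetric.

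Summing over $i$ with Lemma A.3 shows that $\mu F(x)$ lies between the values $\mu B_d(x)$ for the two signs, up to an expected error of $Cd^2L\varepsilon$. When $p_1$ is constant, $\mathrm{ECE}_1=\mathbb E|t_1-p_1|$. So, with $p=0.8+F(x)/100$,
$$\mathbb E|\mu F(x)-p|\le0.005+2\varepsilon+Cd^2L\varepsilon.$$

On the other hand, fix the other values of $F$ and change $p$ by $\Delta$. Under the natural coupling, the training sample changes with probability at most $nL^{-d}|\Delta|\le|\Delta|/2$. So $p-\mu F(x)$ increases in $p$ with slope at least $1/2$. Since $p$ is uniform on an interval of length $0.08$, we have $\mathbb E|\mu F(x)-p|\ge0.01$. Hence $\varepsilon\ge c/(d^2L)$, and $L\le4n^{1/d}$. ∎

### A.6 Proof of Theorem 4.1: Lower Bound

Take $L=\lceil n^{1/(d+1)}\rceil$ and $k=n/L^d\le n^{1/(d+1)}$. We may assume that $0<\eta\le1/(1280d^2L)$, since a larger $\eta$ already satisfies the claimed bound. We show that $\eta\ge c/k$.

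Let $X_1,\dots,X_n$ be the training inputs. Using independent uniform variables $U_i,V_i$, let expert 1 be correct on example $i$ when $U_i\le p_1(X_i)$, and expert 2 when $V_i\le p_2(X_i)$. Because the learner is OvA, this defines on one probability space the score $S(f)$ of head 1 and the score $T(g)$ of head 2 at the test point, for all profiles $f$ and $g$.

Let the values of $F$ be uniform on $[-4,4]$. For a shift $b\in[0,2]$, let $\alpha_b$ be the conditional probability that $S(F+b)\ge T(0)$, given everything except the variables $U_i$ with $X_i=x$. We bound $\mathbb E[\alpha_b(1-\alpha_b)]$ from both sides.

*The score must respond to the local accuracy.* Apply Lemma A.3 to $F+b$, and let $v=F(x)+b$. With $\tau=-1$, unless some comparison is misordered, we have on the event $v\ge1$ that
$$S(F+b)\ge T(G_1)>S(B_1)\ge T(G_2)>\dots>S(B_d)\ge T(0).$$
By (6) and part 3 of the lemma, each of the first $2d$ comparisons fails with probability at most $4dL\eta$. The last one compares two constants at least $1/2$ apart, and it fails with probability at most $2\eta$. Thus
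$$\mathbb P\big(v\ge1,\ S(F+b)<T(0)\big)\le10d^2L\eta.$$
Taking $\tau=1$ gives the same bound for $\mathbb P(v\le-1,\ S(F+b)\ge T(0))$.

Hold fixed all the conditioning variables except $v$, and regard $\alpha_b$ as a function of $v$. The variable $v$ is independent of the others and has density $1/8$ on $[-2,2]$. Therefore
$$\mathbb E\Big[\int_1^2(1-\alpha_b)\,dv+\int_{-2}^{-1}\alpha_b\,dv\Big]\le160d^2L\eta\le\frac18.$$
With probability at least $1/2$, the bracket is at most $1/4$. Then $\alpha_b$ takes a value at most $1/4$ and a value at least $3/4$ on $[-2,2]$.

*So it must respond to the local noise.* The number $M$ of training inputs equal to $x$ is at most $4k$ with probability at least $3/4$. The quantity $\alpha_b$ is the mean of a fixed indicator function of $M$ Bernoulli variables with parameter $p=0.8+v/100$. Differentiating and applying the Cauchy–Schwarz inequality gives, when $M\le 4k$,
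$$\Big|\frac{d\alpha_b}{dv}\Big|\le\frac1{100}\sqrt{\frac{M}{p(1-p)}}\le\sqrt k.$$
With probability at least $1/4$, then, $\alpha_b$ lies in $[1/4,3/4]$ on a subinterval of $[-2,2]$ of length at least $1/(2\sqrt k)$. Hence
$$\mathbb E[\alpha_b(1-\alpha_b)]\ge\frac14\cdot\frac18\cdot\frac1{2\sqrt k}\cdot\frac3{16}=\frac3{1024\sqrt k}. \tag{7}$$

*Local noise misorders nearly equal experts.* Let $m=\lceil\eta^{-1/2}\rceil$, let $\delta=1/m$, and let $b\in[2\delta,2]$. Let $S'$ be the score of head 1 after the variables $U_i$ with $X_i=x$ are resampled.

Suppose that $S(F+b)<T(0)\le S'(F+b-2\delta)$. Then one of these two scores of head 1 is misordered relative to $T(F+b-\delta)$. Both pairs involved are admissible, have gap $\delta$ everywhere, and are independent of $x$. By conditional independence and (6),
$$\mathbb E[\alpha_{b-2\delta}(1-\alpha_b)]\le2\eta/\delta.$$

For $\alpha,\alpha'\in[0,1]$ we have
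$$\alpha(1-\alpha)\le\alpha-\alpha'+2\alpha'(1-\alpha),$$
because the difference between the two sides is $(\alpha-\alpha')^2+\alpha'(1-\alpha')$. Apply this with $\alpha=\alpha_b$ and $\alpha'=\alpha_{b-2\delta}$, and average over $b=2\delta,4\delta,\dots,2$. The terms $\alpha-\alpha'$ telescope, so (7) gives
$$\frac3{1024\sqrt k}\le\frac1m+4\eta m\le9\sqrt\eta.$$
Thus $\eta\ge c/k\ge c\,n^{-1/(d+1)}$. ∎

### A.7 Proof of Theorem 4.1: Upper Bound

Append the test input to the training inputs, giving $X_1,\dots,X_N$ with $N=n+1$. With $\rho$ as in Lemma A.2, set
$$\ell=\big\lceil\log_\rho N^{1/(d+1)}\big\rceil,\qquad w_k=\sqrt{\rho^{k(d+1)}/N}\quad(0\le k\le\ell).$$

*Shared partitions.* Consider nested partitions $\mathcal P_0,\dots,\mathcal P_\ell$ of these points, where $\mathcal P_0$ is trivial, $|\mathcal P_k|\le C_d\rho^{kd}$, and equal points stay together. Given a halfspace, let $\beta_k$ be the fraction of the $N$ points whose $\mathcal P_k$-cell it splits. Define
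$$\Phi=\beta_\ell+\sum_{k=1}^\ell w_k\beta_{k-1},\qquad\Phi_0=\rho^{-\ell}+\sum_{k=1}^\ell w_k\rho^{1-k}.$$
By Lemma A.2, for every distribution on halfspaces some sequence of partitions has $\mathbb E\Phi\le\Phi_0$. This is a finite game. By the minimax theorem, some random sequence has $\mathbb E\Phi\le\Phi_0$ for every halfspace. Choose its law as a function of the unordered points. All heads draw the same sequence using the seed.

*Scores.* The seed also supplies independent uniform offsets $u_0,\dots,u_\ell\in[0,1]$. Let $\hat p_a(Q)$ be the average of $z_a$ over the points in a cell $Q$. The $k$th *digit* of head $a$ at a point of $Q\in\mathcal P_k$ is
$$\lfloor\hat p_a(Q)/w_k+u_k\rfloor.$$
The score is the tuple of digits in the order $\ell,\ell-1,\dots,0$, compared lexicographically. There are finitely many tuples, so they embed in $[0,1]$ in order. The unknown test outcome is replaced by zero. Each head uses only its own outcomes.

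*Restoring the test outcome.* Using the true test outcome would change a given level-$k$ digit with probability at most $1/(|Q|w_k)$. By exchangeability, the cell $Q\in\mathcal P_k$ of the test point has $\mathbb E[1/|Q|]=\mathbb E|\mathcal P_k|/N$. So the decision changes with probability at most
$$\Psi=A\sum_{k=0}^\ell\frac{C_d\rho^{kd}}{Nw_k}.$$
At this cost we may analyze the symmetric rule that uses all $N$ outcomes. By exchangeability, its expected value of $p_h-p_r$ at the test point equals the expected average of $p_h-p_r$ over the $N$ points.

Condition on the points and the partitions. Let $\bar p_a(Q)$ be the average of $p_a(X_i)$ over $Q$, and let $\xi_Q=\max_a|\hat p_a(Q)-\bar p_a(Q)|$. Then $\mathbb E\xi_Q^2\le A/(4|Q|)$. Let $r_k$ be the action chosen using only the digits $k,\dots,0$. It is constant on the cells of $\mathcal P_k$, and $r_\ell=r$.

*Each level is nearly optimal on its own cells.* On $Q\in\mathcal P_k$, the action $r_k$ has the largest $k$th digit. So
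$$\max_a\bar p_a(Q)-\bar p_{r_k}(Q)\le w_k+2\xi_Q\le2w_k+\xi_Q^2/w_k. \tag{8}$$

*A finer level does little harm.* Let $k\geq 1$ and $Q\in\mathcal P_k$, and let $a$ be the value of $r_{k-1}$ on $Q$. If $r_k\ne a$, then $r_k$ has a strictly larger $k$th digit than $a$. If it also has a smaller $\bar p(Q)$, then the loss is at most $2\xi_Q$, and a rounding boundary lies in $(\hat p_a(Q),\hat p_a(Q)+2\xi_Q]$. Neither $a$ nor this interval depends on $u_k$, so this event has probability at most $2\xi_Q/w_k$. Hence
$$\mathbb E_{u_k}\big(\bar p_{r_{k-1}}(Q)-\bar p_{r_k}(Q)\big)_+\le4\xi_Q^2/w_k. \tag{9}$$

*Summing up.* Fix a linear router $h$, and call a cell *pure* if $h$ is constant on it. The points are partitioned into the maximal pure cells and the impure cells of $\mathcal P_\ell$. Charge each point of the latter at most $1$. On a maximal pure cell of level $k$, use (8) at level $k$ and (9) at every finer level.

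A maximal pure cell of level $k\ge1$ has an impure parent, and every impure cell is split by one of the at most $A^2$ halfspaces of $h$. So the impure cells and the terms $2w_k$ contribute at most $2w_0+2A^2\Phi_0$ in expectation. The terms involving $\xi_Q$ contribute at most
$$\sum_k\sum_{Q\in\mathcal P_k}\frac{5|Q|\,\mathbb E\xi_Q^2}{Nw_k}\le\frac54\Psi.$$

The regret is therefore at most $2w_0+2A^2\Phi_0+\frac94\Psi$. By the choice of $w_k$, this is at most
$$C_{d,A}\Big(\rho^{-\ell}+N^{-1/2}\sum_{k=0}^\ell\rho^{k(d-1)/2}\Big).$$
For $d\ge2$ the sum is dominated by its last term, and both parts are $O(N^{-1/(d+1)})$. ∎

### A.8 Proof of Corollary 4.2

The upper bound is the construction of Appendix A.7 with $z_a=\mathbb I[y=a]$.

For the lower bound, take an admissible pair and toss a fair coin for each example, using the shared seed. The coin selects $j\in\{1,2\}$. Give the example class $j$ if expert $j$ is correct, and class 3 otherwise. The class probabilities are $p_1/2$, $p_2/2$ and $1-(p_1+p_2)/2$. The first two are at least $0.35$ and the third is at most $0.3$, so the Bayes classifier is the threshold router.

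The indicator of class $j\in\{1,2\}$ depends only on the coins and on expert $j$. The heads for these two classes are therefore OvA heads for the two experts. A misordering costs at least $|p_1-p_2|/2$, so excess error at most $\varepsilon$ implies (6) with $\eta=200\varepsilon$. Appendix A.6 uses nothing else about the learner. ∎
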